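\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Ht}{\mathcal{H}_t}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Spectral Algorithms on Manifolds through Short-Time Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia and Shi proved that spectral algorithms built on the heat kernel of a compact $m$-dimensional manifold estimate a target of regularity $\beta\le1$ with squared $\gamma$-power norm error of order $((\log n)^{m/2}/n)^{(\beta-\gamma)/\beta}$. We give a short proof of this theorem in its full range. The idea is to measure the sampling error in a second diffusion space, whose diffusion time is of order $1/\log n$. In that space two variance computations and Chebyshev's inequality are enough. No exponential concentration inequality, eigenvalue asymptotics or Sobolev embedding is needed, and the only geometric estimate is the classical bound on the diagonal of the heat kernel. We also give a short proof of the accompanying minimax lower bound, with a better exponent.
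\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample from a distribution $P$ on $\M\times\mathbb{R}$, from which we wish to recover the regression function $f^*(x)=\E[y\,|\,x]$. Spectral algorithms do this by applying a filter to the sample covariance operator of a reproducing kernel Hilbert space (RKHS). Ridge regression and spectral cut-off are the basic examples, and the general theory is developed in \cite{bauer,blanchard,zhang}.

When $\M$ is a compact manifold of dimension $m$, the heat kernel is a natural choice of kernel. McRae, Romberg and Davenport \cite{mcrae} analyzed the $L^2$ error of ridge regression with this kernel, for targets in the RKHS. Xia and Shi \cite{xia} treated general filters, stronger norms and the hard learning scenario, in which $f^*$ belongs only to a power space of order $\beta\le1$. Their main theorem states that, with high probability, the estimator $f_{D,\lambda_n}$ satisfies
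\begin{equation}\label{eq:intro}
\|f_{D,\lambda_n}-f^*\|_\gamma^2\lesssim\left(\frac{(\log n)^{m/2}}{n}\right)^{\frac{\beta-\gamma}{\beta}},\qquad 0\le\gamma<\beta .
\end{equation}
Here $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ will mean that it holds in both directions.

The proof in \cite{xia} follows the integral operator method of Fischer and Steinwart \cite{fischer}, as does the analysis of polynomially decaying spectra in \cite{zhang}. It takes eleven lemmas. Two of them are imported concentration bounds, which rest on Bernstein inequalities for operators and for Hilbert space valued variables. The effective dimension is estimated through Weyl's law and the asymptotics of the polylogarithm, and sup norms through Sobolev embedding. An elementary analysis of ridge regression was found by Mourtada and Rosasco \cite{mourtada}. It bounds the expected $L^2$ error in a well-specified model and is effective when $\lambda\gtrsim1/n$, so it does not reach \eqref{eq:intro}, where $\lambda_n\ll1/n$ if $\beta<1$.

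Our main contribution is a proof of \eqref{eq:intro} that needs none of this machinery. The estimator uses the heat kernel at a fixed time, but we analyze it with the heat kernel at a time of order $1/\log n$. The corresponding RKHS has three useful properties. It contains $f^*$, however small $\beta$ is. Its norm is comparable to the $L^2$ norm on the frequencies that the algorithm retains. Its kernel is bounded by a number $N\asymp(\log n)^{m/2}$. In this space the crudest sampling estimates, which use little beyond the bound on the kernel, already give the rate $N/n$. Since $N\to\infty$, Chebyshev's inequality shows that they hold with probability tending to one. A deterministic argument then transfers them to the estimator.

Our second contribution is a direct proof of the minimax lower bound of \cite{xia}. It also shows that the power of $n$ in \eqref{eq:intro} cannot be improved when $\gamma>0$, a point left open there.

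Several ingredients are borrowed. The short-time diagonal bound and the splitting of the spectrum at a threshold are used in \cite{mcrae}, where they supply the hypotheses of operator concentration inequalities. Boundedness of the kernel of a power space is the embedding property of \cite{fischer}; there and in \cite{xia} the order of that space is fixed, while here it tends to zero. Kalogridis \cite{kalogridis} also controls the variance, for penalized M-estimators, by the diagonal of a kernel that depends on $\lambda$. Estimating a sample covariance in Hilbert--Schmidt norm is classical, see, e.g., \cite{smale}, and the identity \eqref{eq:identity} is a standard one, which \cite{xia} uses with a different comparison function.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:main} states the results. The upper bound is proved in Section \ref{sec:upper} and the lower bound, independently, in Section \ref{sec:lower}.

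\section{Preliminaries}\label{sec:prelim}

The setting is that of \cite{xia}. Let $\M$ be a compact connected Riemannian manifold of dimension $m\ge1$, without boundary, and put $p=1/\operatorname{vol}\M$. The marginal $\nu$ of $P$ on $\M$ is the uniform distribution. Let $\{\varphi_k\}$ be an orthonormal basis of $L^2(\nu)$ consisting of eigenfunctions of the Laplacian, with eigenvalues $0=\Lambda_1\le\Lambda_2\le\cdots$. The heat kernel at time $s>0$ is the uniformly convergent series
\[
H_s(x,x')=\sum_k pe^{-s\Lambda_k}\varphi_k(x)\varphi_k(x').
\]
We use the classical fact \cite[Chapter VI]{chavel} that, for a constant $c_\M$,
\begin{equation}\label{eq:diag}
H_s(x,x)\le c_\M\,s^{-m/2}\qquad(x\in\M,\ 0<s\le1).
\end{equation}

Fix $t>0$ and write $\mu_k=pe^{-t\Lambda_k}$. For $\theta\ge0$, the power space $\Ht^\theta$ consists of the functions $f=\sum_ka_k\varphi_k$ with
\[
\|f\|_\theta^2=\sum_k\mu_k^{-\theta}a_k^2<\infty,
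\]
and its inner product is written $\langle\cdot,\cdot\rangle_\theta$. Thus $\Ht^0=L^2(\nu)$, and $\Ht^1=\Ht$ is the RKHS of $H_t$, called the diffusion space. If $\theta>0$, the series of $f$ converges absolutely and uniformly, by the Cauchy--Schwarz inequality and the expansion of $H_{\theta t}$. We identify $f$ with its sum.

Let $\kappa^2\ge\sup_xH_t(x,x)$. A regularization family consists of functions $g_\lambda\ge0$ on $(0,\kappa^2]$, indexed by $\lambda>0$, such that
\[
zg_\lambda(z)\le1,\qquad\lambda g_\lambda(z)\le1,\qquad|r_\lambda(z)|\le1,\qquad\text{where }r_\lambda(z)=1-zg_\lambda(z).
\]
Its qualification $\xi$ is the supremum of those $a>0$ for which $|r_\lambda(z)|\le(\lambda/z)^a$ for all $z$ and $\lambda$. If $\xi\ge\frac12$, then $r_\lambda(z)^2\le\min\{1,\lambda/z\}$, and hence
\begin{equation}\label{eq:filter}
(z+\lambda)g_\lambda(z)\le2,\qquad(z+\lambda)r_\lambda(z)^2\le2\lambda .
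\end{equation}
The spectral algorithm estimator is
\[
f_{D,\lambda}=g_\lambda(T_\delta)g_D,\qquad
T_\delta f=\frac1n\sum_{i=1}^nf(x_i)H_t(x_i,\cdot),\qquad
g_D=\frac1n\sum_{i=1}^ny_iH_t(x_i,\cdot).
\]
The operator $T_\delta$ on $\Ht$ is self-adjoint and of finite rank, with spectrum in $[0,\kappa^2]$. Since $g_D$ lies in its range, we are free to set $g_\lambda(0)=0$, and \eqref{eq:filter} then holds at $z=0$ as well.

Finally, we write $\langle f,h\rangle_D=\frac1n\sum_if(x_i)h(x_i)$ and $\|f\|_D^2=\langle f,f\rangle_D$. In the same way $\langle\varepsilon,f\rangle_D=\frac1n\sum_i\varepsilon_if(x_i)$, where $\varepsilon_i=y_i-f^*(x_i)$ is the noise.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{as:moment}
There are $\sigma,L>0$ such that, for every integer $q\ge2$ and $\nu$-almost every $x$,
\[
\E\big[\,|y-f^*(x)|^q\,\big|\,x\big]\le\tfrac12\,q!\,\sigma^2L^{q-2}.
\]
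\end{assumption}

\begin{assumption}\label{as:source}
There are $0<\beta\le1$ and $R>0$ such that $\|f^*\|_\beta\le R$.
\end{assumption}

These are the moment and source conditions of \cite{xia}. The first assertion below is \cite[Theorem 1]{xia}.

\begin{theorem}\label{thm:upper}
Let $t>0$, let Assumptions \ref{as:moment} and \ref{as:source} hold, and let $\{g_\lambda\}$ have qualification $\xi\ge\frac12$. Take $0\le\gamma<\beta$ and $\lambda_n\asymp((\log n)^{m/2}/n)^{1/\beta}$. There is a constant $C$, independent of $n$ and $\tau$, such that for every $\tau\ge1$ and all sufficiently large $n$,
\begin{equation}\label{eq:upper}
\|f_{D,\lambda_n}-f^*\|_\gamma^2\le C\tau^2\left(\frac{(\log n)^{m/2}}{n}\right)^{\frac{\beta-\gamma}{\beta}}
\end{equation}
with probability at least $1-4e^{-\tau}$. Moreover, the factor $\tau^2$ may be omitted, and Assumption \ref{as:moment} is needed only for $q=2$ and $q=4$.
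\end{theorem}

As in \cite[Section 4.3]{xia}, the required sample size depends on $\tau$. Chebyshev's inequality gives a poor dependence, because it bounds the failure probability only by $O((\log n)^{-m/2})$. If an explicit sample size is wanted, one can insert Bernstein's inequality for vectors into the same proof, with the following result.

\begin{corollary}\label{cor:explicit}
Under the hypotheses of Theorem \ref{thm:upper}, there are $C'$ and $n_0$, independent of $\tau\ge1$, with the following property. If $n\ge n_0$ and $n\ge C'\tau(\log n)^m$, then with probability at least $1-4e^{-\tau}$ the bound \eqref{eq:upper} holds with $C'\tau$ in place of $C\tau^2$.
\end{corollary}

The proof in \cite{xia} requires $n\gtrsim\tau\lambda_n^{-a}$ for a fixed $a\in(0,\beta)$, which is a stronger restriction. We turn to the lower bound.

\begin{theorem}\label{thm:lower}
Let $t,\sigma,L,R>0$ and $0\le\gamma<\beta\le1$. Let $\eta=1$ if $\gamma=0$, and let $\eta>(\beta-\gamma)/\beta$ if $\gamma>0$. There is $c>0$ with the following property. For every $\tau\in(0,1)$, all sufficiently large $n$ and every estimator $\hat f$, some distribution $P$ with marginal $\nu$ satisfies Assumptions \ref{as:moment} and \ref{as:source} and
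\[
P^n\left(\|\hat f-f^*\|_\gamma^2\ge c\,\tau^2\,\frac{(\log n)^{m/2}}{n^\eta}\right)\ge1-\tau^2 .
\]
\end{theorem}

This contains \cite[Theorem 2]{xia}, where for $\gamma>0$ the exponent has to exceed the larger number $(\beta-\gamma)2^{2/m}/(\gamma+(\beta-\gamma)2^{2/m})$. We make no claim about the optimal logarithmic factor when $\gamma>0$.

\section{Upper Bounds Analysis}\label{sec:upper}

Write $\lambda=\lambda_n$, and rescale the power norms by setting
\[
|f|_\theta^2=\lambda^\theta\|f\|_\theta^2=\sum_k(\lambda/\mu_k)^\theta a_k^2,\qquad\rho=R\lambda^{\beta/2}.
\]
The source condition now reads $|f^*|_\beta\le\rho$, and our goal is $|f_{D,\lambda}-f^*|_\gamma\lesssim\rho$. Since $z^\theta\le1+z$ for $z>0$ and $0\le\theta\le1$,
\begin{equation}\label{eq:interp}
|f|_\theta^2\le|f|_0^2+|f|_1^2\qquad(0\le\theta\le1).
\end{equation}

\subsection{Bounding approximation error}

Split $f^*=u+v$, where $u$ collects the terms of the eigenfunction expansion with $\mu_k\ge\lambda$. The weight $(\lambda/\mu_k)^\theta$ is nonincreasing in $\theta$ for these terms and increasing for the others. Comparison with $|f^*|_\beta$ therefore gives
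\begin{equation}\label{eq:approx}
|u|_1\le\rho,\qquad|v|_\theta\le\rho\quad(0\le\theta\le\beta).
\end{equation}

\subsection{Bounding estimation error}

Put $\alpha=1/\log(p/\lambda)\asymp1/\log n$, and let $n$ be so large that $0<\alpha\le\min\{\beta,1/t\}$. The norm $|\cdot|_\alpha$ is given by $|f|_\alpha^2=\sum_ka_k^2/w_k$, where
\[
w_k=(\mu_k/\lambda)^\alpha=e^{1-\alpha t\Lambda_k}\le e .
\]
Its reproducing kernel is a multiple of the heat kernel at the short time $\alpha t$:
\[
K(x,x')=\sum_kw_k\varphi_k(x)\varphi_k(x')=\frac ep\,H_{\alpha t}(x,x').
\]
Let $N=(e/p)\,c_\M(\alpha t)^{-m/2}$, so that $N\asymp(\log n)^{m/2}$. By \eqref{eq:diag},
\begin{equation}\label{eq:K}
K(x,x)\le N,\qquad\iint K^2\,d\nu\,d\nu=\sum_kw_k^2\le e\int K(x,x)\,d\nu(x)\le eN .
\end{equation}

The sample will enter only through the two numbers $A,B\ge0$ defined by
\[
A^2=\sum_{k,l}w_kw_l\big(\langle\varphi_k,\varphi_l\rangle_D-\langle\varphi_k,\varphi_l\rangle_0\big)^2,\qquad
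B^2=\sum_kw_k\langle\varepsilon,\varphi_k\rangle_D^2 .
\]
Expanding $f\in\Ht^\alpha$ in eigenfunctions and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:sampling}
\big|\,\|f\|_D^2-|f|_0^2\,\big|\le A\,|f|_\alpha^2,\qquad|\langle\varepsilon,f\rangle_D|\le B\,|f|_\alpha .
\end{equation}

\begin{lemma}\label{lem:random}
With probability tending to one as $n\to\infty$, we have $A\le\frac12$ and $B^2\le2\sigma^2N/n$.
\end{lemma}

\begin{proof}
The average $\langle\varphi_k,\varphi_l\rangle_D$ has mean $\langle\varphi_k,\varphi_l\rangle_0$ and variance at most $\frac1n\int\varphi_k^2\varphi_l^2\,d\nu$. Hence
\[
\Prob\big(A>\tfrac12\big)\le4\,\E A^2\le\frac4n\int K(x,x)^2\,d\nu(x)\le\frac{4N^2}{n}\longrightarrow0 .
\]
Next, $n^2B^2=\sum_iZ_{ii}+2\sum_{i<j}Z_{ij}$, where $Z_{ij}=\varepsilon_i\varepsilon_jK(x_i,x_j)$. The diagonal terms are independent. A term with $i<j$ has mean zero and is uncorrelated with every other term, because one of $\varepsilon_i,\varepsilon_j$ occurs exactly once in the product and is conditionally centered. Assumption \ref{as:moment} with $q=2,4$ and \eqref{eq:K} thus give
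\[
\E[n^2B^2]\le n\sigma^2N,\qquad
\operatorname{Var}(n^2B^2)\le n\cdot12\sigma^2L^2N^2+2n^2\cdot\sigma^4eN .
\]
By Chebyshev's inequality,
\[
\Prob\big(n^2B^2>2n\sigma^2N\big)\le\frac{12L^2}{\sigma^2n}+\frac{2e}{N}\longrightarrow0 .\qedhere
\]
\end{proof}

The rest of the argument is deterministic.

\begin{lemma}\label{lem:det}
If $A\le\frac12$, then $|f_{D,\lambda}-u|_\gamma\le4B+6\rho$.
\end{lemma}

\begin{proof}
Let $S=(T_\delta+\lambda)^{1/2}$, so that $\|Sf\|_1^2=\|f\|_D^2+|f|_1^2$ for $f\in\Ht$. By \eqref{eq:sampling} and \eqref{eq:interp},
\[
|f|_0^2+|f|_1^2\le\|Sf\|_1^2+\tfrac12|f|_\alpha^2\le\|Sf\|_1^2+\tfrac12\big(|f|_0^2+|f|_1^2\big).
\]
Absorbing the last term and using \eqref{eq:interp} again, we obtain
\begin{equation}\label{eq:compare}
|f|_\theta\le\sqrt2\,\|Sf\|_1\qquad(f\in\Ht,\ 0\le\theta\le1).
\end{equation}
Because $\alpha\le\beta$, \eqref{eq:sampling} also applies to $v$, and with \eqref{eq:approx} it gives $\|v\|_D\le\sqrt2\,\rho$.

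Put $b=g_D-T_\delta u$. Since $y_i-u(x_i)=\varepsilon_i+v(x_i)$, every $f\in\Ht$ satisfies
\[
\langle b,f\rangle_1=\langle\varepsilon,f\rangle_D+\langle v,f\rangle_D
\le B|f|_\alpha+\sqrt2\,\rho\,\|f\|_D\le\sqrt2\,(B+\rho)\|Sf\|_1 .
\]
The choice $f=S^{-2}b$ yields $\|S^{-1}b\|_1\le\sqrt2\,(B+\rho)$. Now
\begin{equation}\label{eq:identity}
f_{D,\lambda}-u=g_\lambda(T_\delta)\,b-r_\lambda(T_\delta)\,u,
\end{equation}
and by \eqref{eq:filter} the operators $Sg_\lambda(T_\delta)S$ and $Sr_\lambda(T_\delta)$ have norms at most $2$ and $\sqrt{2\lambda}$. Therefore
\[
\|S(f_{D,\lambda}-u)\|_1\le2\|S^{-1}b\|_1+\sqrt2\,|u|_1\le\sqrt2\,(2B+3\rho),
\]
and \eqref{eq:compare} with $\theta=\gamma$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $A\le\frac12$, then Lemma \ref{lem:det} and \eqref{eq:approx} give
\begin{equation}\label{eq:final}
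\|f_{D,\lambda}-f^*\|_\gamma\le\lambda^{-\gamma/2}\big(|f_{D,\lambda}-u|_\gamma+|v|_\gamma\big)\le\lambda^{-\gamma/2}\big(4B+7R\lambda^{\beta/2}\big).
\end{equation}
On the event of Lemma \ref{lem:random} we have $B^2\le2\sigma^2N/n\asymp\lambda^\beta$. On this event, therefore, $\|f_{D,\lambda}-f^*\|_\gamma^2\lesssim\lambda^{\beta-\gamma}$, which is \eqref{eq:upper} without the factor $\tau^2$. Neither the event nor the constant involves $\tau$. The probability of the event tends to one, so it exceeds $1-4e^{-\tau}$ for all sufficiently large $n$.
\end{proof}

For the corollary alone we use Bernstein's inequality in the following form, see \cite{pinelis} or \cite[Theorem 3.3.4]{yurinsky}. Let $X_1,\dots,X_n$ be independent centered random vectors in a separable Hilbert space, with $\E\|X_i\|^q\le\frac12q!\,V^2M^{q-2}$ for all integers $q\ge2$. Then, for $0<\tau\le n$, we have $\|\frac1n\sum_iX_i\|\le2(V+M)\sqrt{\tau/n}$ with probability at least $1-2e^{-\tau}$.

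\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Let $\Phi_i=(\sqrt{w_k}\,\varphi_k(x_i))_k\in\ell^2$, so that $\|\Phi_i\|^2\le N$. Then $A$ is the norm of the average of the vectors $\Phi_i\otimes\Phi_i-\E[\Phi_i\otimes\Phi_i]$, for which we may take $(V,M)=(N,2N)$. Similarly $B$ is the norm of the average of the $\varepsilon_i\Phi_i$, with $(V,M)=(\sigma\sqrt N,L\sqrt N)$. If $N\ge1$ and $n\ge144N^2\tau$, it follows that $A\le\frac12$ and $B\le2(\sigma+L)\sqrt{N\tau/n}$ with probability at least $1-4e^{-\tau}$. Now apply \eqref{eq:final}.
\end{proof}

\section{Lower Bound Analysis}\label{sec:lower}

We use a hypercube of alternatives and a change of measure, both of them standard devices \cite[Chapter 2]{tsybakov}. The improvement over \cite{xia} comes from selecting the frequencies by the size of their eigenvalues, instead of taking a dyadic block of indices. To count them we use Weyl's law \cite[Chapter I]{chavel}: the ratio $\#\{k:\Lambda_k\le\Lambda\}/\Lambda^{m/2}$ has a finite positive limit as $\Lambda\to\infty$.

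\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $0<a<a'<1/\beta$ with $1-a\gamma\le\eta$, and let $J=\{k:n^{-a'}\le\mu_k<n^{-a}\}$. By Weyl's law, $d=\#J\asymp(\log n)^{m/2}$. Put $\bar\sigma=\min\{\sigma,L\}$ and
\[
f_\omega=h\sum_{k\in J}\omega_k\varphi_k,\qquad\omega\in\{-1,1\}^J,\qquad h=\frac{\tau\bar\sigma}{4\sqrt n}.
\]
Let $P_\omega$ be the law of $(x,f_\omega(x)+\bar\sigma G)$, where $x\sim\nu$ and $G$ is an independent standard Gaussian variable, and let $P_0$ be the law of $(x,\bar\sigma G)$. Assumption \ref{as:moment} holds because $\E|G|^q\le q!/2$ for $q\ge2$. Assumption \ref{as:source} holds for large $n$ because $\|f_\omega\|_\beta^2\le dh^2n^{a'\beta}\to0$.

For $k\in J$, let $\hat\omega_k$ be the sign of $\langle\hat f,\varphi_k\rangle_0$, with zero counted as positive. Let $E_\omega$ be the event that $\hat\omega$ and $\omega$ differ in at most $d/4$ places. Outside $E_\omega$,
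\[
\|\hat f-f_\omega\|_\gamma^2\ge\frac d4\,h^2n^{a\gamma}\ge c\,\tau^2\,\frac{(\log n)^{m/2}}{n^\eta}.
\]
It remains to find $\omega$ with $P_\omega^n(E_\omega)\le\tau^2$.

For any given sample, the proportion of those $\omega$ for which $E_\omega$ occurs is $\Prob(\mathrm{Bin}(d,\frac12)\le d/4)$, which is at most $e^{-d/8}$ by Hoeffding's inequality. By averaging, some $\omega$ has $P_0^n(E_\omega)\le e^{-d/8}$. Under $P_\omega^n$, the log-likelihood ratio is
\[
\ell=\log\frac{dP_\omega^n}{dP_0^n}=\sum_{i=1}^n\frac{G_if_\omega(x_i)}{\bar\sigma}+\sum_{i=1}^n\frac{f_\omega(x_i)^2}{2\bar\sigma^2}.
\]
The first sum has second moment $ndh^2/\bar\sigma^2=\tau^2d/16$, and the second has mean $\tau^2d/32$. Thus $\E|\ell|\le\sqrt d/4+\tau^2d/32$, and Markov's inequality gives
\[
P_\omega^n(E_\omega)\le e^{d/16}P_0^n(E_\omega)+P_\omega^n(\ell>d/16)\le e^{-d/16}+\frac4{\sqrt d}+\frac{\tau^2}2 .
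\]
Since $d\to\infty$, the right side is at most $\tau^2$ for all sufficiently large $n$.
\end{proof}

\end{document}
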